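# Mesh-Independent Global Convergence of Newton and Newton–Schwarz Methods for Uniformly Elliptic Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence rates are established for Newton's method (policy iteration) and for Newton–Schwarz methods, applied to monotone finite difference schemes for uniformly elliptic Bellman equations with Hölder continuous coefficients. The control may enter the second order terms, and the ellipticity ratio is arbitrary. For Dirichlet problems on convex domains, the error after $\ell$ Newton steps is at most $C\ell^{-\gamma}$, where $C$ and the small exponent $\gamma>0$ are independent of the mesh size $h$ and of the initial vector. The same rate holds with any number of damped additive or multiplicative Schwarz inner iterations, for convex subdomains with fixed overlap and a bounded initial supersolution. For periodic discounted problems without drift whose Jacobian is Hölder continuous, the number of Newton steps from any initial vector is polylogarithmic in $1/h$ and in the reciprocal of the tolerance. An example shows that no contraction estimate holds uniformly over the general class.

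**Key words.** Nonlinear systems. Newton's method. Policy iteration. Additive Schwarz. Multiplicative Schwarz. Bellman equations. Mesh independence.

**AMS subject classifications.** 65H10, 65N55, 65N06, 35J60

## 1. Introduction and Preliminaries

This paper concerns nonlinear systems

$$F(u)=0,\tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is a monotone discretization, with mesh size $h$, of a Bellman equation

$$\max_{\alpha}\{-\operatorname{tr}(A^\alpha\nabla^2V)-b^\alpha\cdot\nabla V+a_0^\alpha V-f^\alpha\}=0.\tag{1.2}$$

Such a map is convex, and its (generalized) Jacobians $F'(u)$ are nonsingular $M$-matrices. Newton's method,

$$u^{(\ell+1)}=u^{(\ell)}-w^{(\ell)},\qquad F'(u^{(\ell)})w^{(\ell)}=F(u^{(\ell)}),\qquad \ell=0,1,\dots,\tag{1.3}$$

coincides with Howard's policy iteration [20]. If the linear system in (1.3) is treated by $m_\ell$ Schwarz iterations, one obtains the methods of Arnal, Migallón, Penadés, and Szyld [2]. For smooth $F$ with $M$-matrix Jacobians, and under a growth condition on $m_\ell$, they prove that

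$$\|u^{(\ell+1)}-u^*\|\le c^{m_\ell}\|u^{(\ell)}-u^*\|,\qquad c<1,\tag{1.4}$$

near the solution $u^*$. Both $c$ and the neighborhood depend on the system. We ask how many steps are needed from a distant initial vector, and whether this number stays bounded when the mesh is refined.

For a fixed mesh, monotone global convergence is classical; see [3], [18]. The available complexity bounds come from discounted Markov decision processes [20], [24], and here they grow at least like $h^{-2}$. The mesh independence principle of [1] is local, and it requires Fréchet differentiability in function space. For obstacle problems the number of steps does grow as $h\to0$ [19]; see also [6] for first order equations.

More is known at the continuous level when the control acts only on lower order terms [10], [11]. With control in the diffusion, there are results under a Cordes condition [22], for a small dependence on the control [23], and in one dimension [15]. For general uniformly elliptic equations we know of no bound on the number of steps that grows more slowly than a power of $1/h$.

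We prove the following.

- For Dirichlet problems on convex domains, Newton's method has error $O(\ell^{-\gamma})$, uniformly in $h$ and in the initial vector (Theorem 3.2). The linear systems may be solved to a prescribed residual by any method, e.g., by GMRES with restricted additive Schwarz preconditioning.
- The same rate holds for the Newton additive and multiplicative Schwarz methods started from a supersolution, even with one inner iteration per step (Theorem 3.3).
- For periodic discounted problems without drift and with a Hölder continuous Jacobian, each exact Newton step after the first multiplies the mean error by at most $1-(\log(1/h))^{-\kappa}$ (Theorem 5.2).
- Over the general class, no estimate such as (1.4) can hold with a uniform constant and neighborhood (Theorem 6.1).

The difficulty is that the Newton step is obtained from the residual through the Green's function of $F'(u^{(\ell)})$, whereas the error is bounded through that of $F'(u^*)$. These two functions can be nearly mutually singular. We circumvent this by observing that a Newton iterate solves a linear equation with a bounded right-hand side. Its error is therefore governed by the *measure* of the set where the residual is not small, and every uniformly elliptic operator detects this measure. The underlying estimates go back to Aleksandrov, Evans [7], Lin [14], and Fabes and Stroock [8]. They were combined in a related way for homogenization in [5].

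Sections 2 and 4 contain the linear theory, sections 3 and 5 the convergence results, and section 6 the example. We now fix the notation and collect some preliminary facts.

Let $\Omega_h=\Omega\cap h\mathbb Z^d$, and let $Z$ be a finite set of nonzero integer vectors, with $\bar z=\max_Z|z|$. Let $\bar\Omega_h$ consist of the nodes $x$ and $x\pm hz$ with $x\in\Omega_h$, $z\in Z$. A *vector* is a grid function that vanishes outside $\Omega_h$. Set

$$\Delta_zu(x)=\frac{u(x+hz)-2u(x)+u(x-hz)}{h^2},\qquad \partial_zu(x)=\frac{u(x+hz)-u(x-hz)}{2h}.$$

An operator $Lu=-\sum_{z}(a_z\Delta_zu+b_z\partial_zu)+a_0u$ is *admissible* if at every node

$$0<\lambda\le a_z\le\Lambda,\qquad |b_z|\le\Lambda,\qquad 0\le a_0\le\Lambda .$$

No regularity in $x$ is required. We consider

$$F(u)(x)=\max_{\alpha}\{L^\alpha u(x)-f^\alpha(x)\},\qquad x\in\Omega_h,$$

under the following conditions.

- (i) $\Omega\subset\mathbb R^d$ is bounded, open, and convex, and $Z$ contains the unit vectors.
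- (ii) The index $\alpha$ ranges over a compact set, the data depend continuously on $\alpha$, and each $L^\alpha$ is admissible.
- (iii) The functions $a_z^\alpha,b_z^\alpha,a_0^\alpha,f^\alpha$ have norm at most $\Lambda$ in $C^\beta(\bar\Omega)$, for some $0<\beta\le1$.

This is a scheme for (1.2) with $A^\alpha=\sum_za_z^\alpha zz^T$ and $b^\alpha=\sum_zb_z^\alpha z$. Any ellipticity ratio can be accommodated by a suitable $Z$ [17]. The positive constants $C$, $c$, and $h_0$ depend only on $d,Z,\lambda,\Lambda,\beta,\Omega$, and $C$, $c$ may change from line to line. Throughout, $h\le h_0$, so that the weights $a_z\pm hb_z/2$ are at least $\lambda/2$.

Row $x$ of $F'(u)$ is taken from $L^\alpha$, for any maximizing $\alpha$. Thus $|F'(u)u-F(u)|\le\Lambda$. Since the admissible operators form a convex set,

$$F(v)\ge F(u)+F'(u)(v-u),\qquad F(v)-F(u)=L(v-u)\ \text{ for some admissible }L.\tag{1.5}$$

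We write $\int v=h^d\sum_xv(x)$, $\|v\|_p=(\int|v|^p)^{1/p}$, $|E|=\int1_E$, and

$$Dv(x)=\sup\{|Lv(x)|:\ L\text{ admissible}\}.$$

**LEMMA 1.1.** *There is a function $\varphi$ on $\bar\Omega_h$ with $0\le\varphi\le C$ such that, on $\Omega_h$, we have $\varphi\le C(\operatorname{dist}(x,\partial\Omega)+h)$ and $L\varphi\ge1$ for every admissible $L$.*

*Proof.* For each supporting half-space $\{\nu\cdot x>b\}\supset\Omega$ with $|\nu|=1$, let $\xi=\nu\cdot x-b+\bar zh$ and $\varphi_\nu=K(1-e^{-\mu\xi})$. If $\mu h\le1$, then $L\varphi_\nu\ge Ke^{-\mu\xi}(\lambda\mu^2-C\mu)$. This is at least one for suitable constants $\mu$ and $K$. Take $\varphi=\min_\nu\varphi_\nu$. $\square$

Let $\omega=1+\varphi$ and $\|v\|_\omega=\max|v|/\omega$. Since $L\omega\ge1$, admissible operators are nonsingular $M$-matrices, and they obey the comparison principle on every $S\subset\Omega_h$. By (1.5), so does $F$. Moreover, $u\mapsto u-tF(u)$ is a contraction in $\|\cdot\|_\omega$ for small $t>0$. Hence $u^*$ exists, is unique, and satisfies $|u^*|\le\Lambda\varphi$. We denote by $G_Sf$ the function that vanishes outside $S$ and satisfies $LG_Sf=f$ on $S$.

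**THEOREM 1.2.** [21]; see also [4]. *After decreasing $\beta$ if necessary, (1.2) with zero boundary values has a solution $V\in C(\bar\Omega)$ whose $C^{2,\beta}$ norm on $\{\operatorname{dist}(x,\partial\Omega)>s\}$ is at most $Cs^{-3}$, for $0<s\le1$. On the torus, with $a_0^\alpha=1$, there is a solution with $\|V\|_{C^{2,\beta}}\le C$.*

The barriers in the proof of Lemma 1.1 also give $|V|\le C\operatorname{dist}(x,\partial\Omega)$.

**LEMMA 1.3.** *There is a constant $C_0$ with the following property. For each $0<s\le1$ there is a vector $v$ with $|v-u^*|\le Cs$, such that $F(v)\ge-Cs$ and $Dv\le Cs^{-8/\beta}$ at all nodes of $\Omega_h$ where $\varphi>C_0s$.*

*Proof.* Suppose that $h^\beta\le s^4$ and $2\bar zh\le s$, and let $v=V$ on $\Omega_h$. At distance at least $s$ from $\partial\Omega$ we have $Dv\le Cs^{-3}$ and $|F(v)|\le Cs^{-3}h^\beta\le Cs$. At the remaining nodes, $\varphi$, $|v|$, and $|u^*|$ are $O(s)$. By comparison, $|v-u^*|\le Cs\,\omega$.

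In the contrary case $h\ge cs^{4/\beta}$. We then take $v=u^*$, for which $Dv\le Ch^{-2}$. $\square$

## 2. Difference Operators and Schwarz Iterations

### 2.1. An Estimate in Measure

The next result is a discrete form of the estimate in [7], [14]. The proof adapts Mooney's envelope argument [16]. On a lattice, the nodes near the contact set need a separate treatment.

**LEMMA 2.1.** *There is a constant $\sigma>0$ with the following property. Let $\Omega'\subset\Omega$ be open and convex, and $S=\Omega'\cap h\mathbb Z^d$. If $w$ vanishes outside $S$ and $Lw\ge-\eta$ on $S$, for an admissible $L$ and some $\eta\ge0$, then*

$$|\{x\in S: Dw(x)>t\}|\le C\big((\|w\|_1+\eta)/t\big)^\sigma,\qquad t>0.$$

*Proof.* We have $w=G_S(Lw)^+-G_S(Lw)^-$, and the last term lies between $0$ and $\eta\omega$. Since $D$ is subadditive, we may assume that $\eta=0$, $w\ge0$, and $\tau=\|w\|_1>0$.

Call $P=\text{const}-\frac\mu2|\cdot-y|^2$ a $\mu$-*paraboloid* with *vertex* $y$. It *touches* at $x$ if $P\le w$ on $h\mathbb Z^d$, with equality at $x$. Let $A_\mu$ be the set of $x\in S$ at which some $\mu$-paraboloid touches. These sets increase with $\mu$.

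*Step 1.* Let a $\mu$-paraboloid $P$ touch at $x\in S$. The ball $\{P>0\}$ contains no node outside $\Omega$, so its radius is bounded. As $P(x)\ge0$, it follows that $DP\le C\mu$ on $\Omega_h$. Thus $v=w-P\ge0$ satisfies $Lv\ge-C\mu$ on $S$, which gives

$$v(x'\pm hz)\le C\big(v(x')+\mu h^2\big),\qquad x'\in S,\ z\in Z.\tag{2.1}$$

Since $v(x)=0$, this has three consequences.

(a) $Dw(x)\le C\mu$.

(b) Two $\mu$-paraboloids touching at $x$ have vertices within $Ch$ of each other. Indeed, their difference is affine, vanishes at $x$, and is $O(\mu h^2)$ at the neighbors of $x$.

(c) Fix $K$. If $x'$ is a node with $|x'-x|\le Kh$, and the closed ball of radius $Kh$ about $x'$ lies in $\Omega'$, then $x'\in A_{M\mu}$, with $M=M(K)\ge2$. Indeed, (2.1) along a lattice path gives $v(x')\le C'\mu h^2$, so $v+C'\mu|\cdot-x'|^2$ attains its minimum over the lattice at $x'$.

*Step 2.* Let $\Gamma$ be the supremum of all $\mu$-paraboloids that lie below $w$ on the lattice. Then $0\le\Gamma\le w$ on the lattice, and $\Gamma+\frac\mu2|\cdot|^2$ is finite and convex on $\mathbb R^d$. Hence for each node $x$ there is a $\mu$-paraboloid $P_x\le\Gamma$ with $P_x(x)=\Gamma(x)$.

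For $\xi\in x+(-h/2,h/2)^d$, let

$$Q=P_x-\tfrac\mu2|\cdot-\xi|^2+\text{const},$$

where the constant is chosen so that the $2\mu$-paraboloid $Q$ touches at some node $x_1$. On the lattice, $\Gamma-Q$ has its only minimum at $x$. Different nodes $x$ therefore produce disjoint sets of vertices, and each set is a cube of volume $(h/2)^d$. From $(w-Q)(x_1)\le(w-Q)(x)$, $w\ge P_x$, and $P_x(x)\ge0$, we obtain

$$|x_1-\xi|^2\le 2w(x)/\mu+|x-\xi|^2.\tag{2.2}$$

Suppose that $x_1\in A_\mu$, with touching $\mu$-paraboloid $P'$. Then $P'\le\Gamma$. Applying (b) to $Q$ and $P'-\frac\mu2|\cdot-x_1|^2$ yields

$$0\ge(\Gamma-Q)(x_1)\ge(\Gamma-Q)(x)\ge(P'-Q)(x)\ge\tfrac\mu2|x-x_1|^2-C\mu h|x-x_1|.$$

Thus $|x-x_1|\le Kh$ for a constant $K$. We use this $K$ in (c).

*Step 3.* Let $N(\mu)=|S\setminus A_\mu|$, $\mu\ge\tau$, and $\rho=(\tau/\mu)^{1/(d+2)}$. If $\rho<h$, then $w\le\tau h^{-d}\le\mu h^2$, so that $A_{2\mu}=S$.

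Otherwise, discard the nodes where $w>\mu\rho^2$ and those within $C_1\rho$ of $\partial\Omega'$, where $C_1$ is a large constant. By Chebyshev's inequality and convexity, they have measure at most $C\rho$. For each remaining $x\notin A_{M\mu}$ and each $\xi$, (2.2) gives $x_1\in S$, and Step 2 together with (c) gives $x_1\notin A_\mu$. So $x_1\in A_{M\mu}\setminus A_\mu$. By (b), each such $x_1$ accounts for a set of vertices of volume at most $Ch^d$. In both cases,

$$N(M\mu)\le C\big(N(\mu)-N(M\mu)\big)+C(\tau/\mu)^{1/(d+2)}.$$

Therefore $N(M^k\tau)$ decays geometrically in $k$, and the lemma follows from (a). $\square$

### 2.2. Schwarz Iterations

We make the following assumption on the subdomains.

- (iv) $\Omega_1,\dots,\Omega_p\subset\Omega$ are open and convex, and no node lies in more than $q$ of them. For some $0<\delta\le1$, the sets $\Omega_k^0=\{x\in\Omega:B_\delta(x)\cap\Omega\subset\Omega_k\}$ cover $\Omega$.

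Let $S_k=\Omega_k\cap h\mathbb Z^d$. For an admissible matrix $A$, let $G_k=G_{S_k}=R_k^T(R_kAR_k^T)^{-1}R_k$, where $R_k$ is the restriction to $S_k$. We consider three iterations for $Aw=b$, all started from $w=0$.

- Damped additive Schwarz is $w\leftarrow w+\theta\sum_kG_k(b-Aw)$, with $0<\theta\le1/q$.
- One multiplicative Schwarz iteration consists of the updates $w\leftarrow w+G_k(b-Aw)$ for $k=1,\dots,p$. In this case we put $\theta=1$.
- Restricted additive Schwarz (RAS) is $w\leftarrow w+\sum_k1_{S_{k,0}}G_k(b-Aw)$, where the sets $S_{k,0}\subset\Omega_k^0$ partition $\Omega_h$.

The following monotonicity property is of a standard kind; cf. [9], [18].

**LEMMA 2.2.** *Let $b\ge0$, and let $w$ be the result of $m\ge1$ additive or multiplicative Schwarz iterations. Then $b-Aw\ge0$, and $w\ge\theta G_kb\ge0$ for all $k$.*

*Proof.* If $r\ge0$, then $G_kr\ge0$, and $AG_kr$ equals $r$ on $S_k$ and is nonpositive elsewhere. Both iterations therefore keep the residual nonnegative, and the iterates increase. The first additive iterate dominates $\theta G_kb$. After the $k$th multiplicative update we have $w\ge0$ and $Aw=b$ on $S_k$, so that $w\ge G_kb$. $\square$

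Choose smooth functions $0\le\chi_k\le1$, equal to one on $\Omega_k^0$ and to zero on $\Omega\setminus\Omega_k$, with $\|\chi_k\|_{C^2}\le C\delta^{-2}$. For a small constant $c$, the functions $\psi_k=\omega-c\delta^2\chi_k$ are nonnegative on $\bar\Omega_h$, and

$$L\psi_k\ge0\ \text{ for all admissible }L,\qquad \psi_k=\omega\ \text{ on }\Omega_h\setminus S_k,\qquad \psi_k\le(1-c'\delta^2)\omega\ \text{ on }\Omega_h\cap\Omega_k^0.\tag{2.3}$$

The RAS iteration matrix $T$ is nonnegative [9]. Comparison with $\psi_k$ on $S_k$ gives

$$\|T\|_\omega\le1-c'\delta^2.\tag{2.4}$$

## 3. Newton and Newton–Schwarz Methods

The convergence theory rests on the next lemma. It says that if a local Newton correction is small in the mean, then the local nonlinear problem has been almost solved in the maximum norm.

**LEMMA 3.1.** *Assume (i)–(iii). There is a constant $0<\gamma<1$ with the following property. Let $S$ be as in Lemma 2.1, and let $u$ be a vector with $F(u)\ge-\eta$ on $S$, $\eta\ge0$. Let $L=F'(u)$, $w=G_SF(u)$, and $y=u-w$. Suppose that $\Psi\ge0$ on $\bar\Omega_h$, that $L'\Psi\ge0$ on $S$ for all admissible $L'$, and that $u-u^*\le\Psi$ outside $S$. Then*

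$$y-u^*\le\Psi+C(\|w\|_1+\eta)^\gamma\quad\text{on }S.$$

*Proof.* On $S$ we have $|Ly|\le\Lambda$. Comparing $y-\Psi$ with $\Lambda\varphi$ gives

$$y-u^*\le\Psi+2\Lambda\varphi.\tag{3.1}$$

Moreover, $F(y)\le F(u)+Dw=Lw+Dw\le2Dw$ on $S$. With $\tau=\|w\|_1+\eta$, Lemma 2.1 yields

$$|\{x\in S:F(y)(x)>s\}|\le C(\tau/s)^\sigma.\tag{3.2}$$

Fix $0<s\le1$ and take $v$ from Lemma 1.3. For $\xi\in\mathbb R^d$ with $|\xi|\le s$, define on $\bar\Omega_h$

$$\zeta_\xi(x)=(y-v-\Psi-Ks\,\omega)(x)-\xi\cdot x.$$

Let $K$ be a large constant. Then $\zeta_\xi<0$ outside $S$ and, by (3.1), wherever $\varphi\le C_0s$. Suppose that $\max_S(y-u^*-\Psi)>K's$, with $K'$ large compared with $K$. Then each $\zeta_\xi$ has a positive maximum, attained at a node $x\in S$ where the estimates of Lemma 1.3 hold.

Put $g=\zeta_\xi-\zeta_\xi(x)$. Then $g\le0$ and $g(x)=0$, so $L'g(x)\ge0$ for all admissible $L'$. Choosing $\alpha$ to be maximizing for $v$ at $x$, we find

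$$F(y)(x)\ge L^\alpha y(x)-f^\alpha(x)\ge F(v)(x)+Ks-Cs>s.$$

On the other hand,

$$Lg(x)\le Ly(x)+Dv(x)+Cs\le Cs^{-8/\beta},$$

and therefore $0\le-g(x\pm hz)\le Ch^2s^{-8/\beta}$. Consequently, two slopes $\xi$ with the same maximum point differ by at most $Chs^{-8/\beta}$. Since all slopes in a ball of radius $s$ occur,

$$s^d\le Cs^{-8d/\beta}\,|\{x\in S:F(y)(x)>s\}|.$$

Together with (3.2), this gives $s\le C\tau^\gamma$, where $\gamma=\sigma/(\sigma+d+8d/\beta)$.

We have shown that $y-u^*-\Psi\le K's$ whenever $C\tau^\gamma<s\le1$. If there is no such $s$, the assertion follows from (3.1). $\square$

**THEOREM 3.2.** *Assume (i)–(iii), and let $u^{(0)}$ be arbitrary. Let $u^{(\ell+1)}=u^{(\ell)}-w^{(\ell)}$, where*

$$\|F(u^{(\ell)})-F'(u^{(\ell)})w^{(\ell)}\|_\infty\le\eta_\ell,\tag{3.3}$$

*with $\eta_\ell=(\ell+1)^{-2}$. Then*

$$\|u^{(\ell)}-u^*\|_\infty\le C\ell^{-\gamma},\qquad \ell\ge1,$$

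*where $C$ and $\gamma$ are independent of $h$ and $u^{(0)}$.*

*Proof.* Let $w_\ell$ be the exact Newton correction at $u^{(\ell)}$, and $y_\ell=u^{(\ell)}-w_\ell$. By (1.5) and (3.3),

$$u^*\le y_\ell\le\Lambda\omega,\qquad |u^{(\ell+1)}-y_\ell|\le\eta_\ell\,\omega,\qquad F(u^{(\ell+1)})\ge-\eta_\ell.$$

For $\ell\ge1$ it follows that $w_\ell\ge-\eta_{\ell-1}\omega$. Hence

$$y_\ell\le y_{\ell-1}+2\eta_{\ell-1}\omega,\qquad \|w_\ell\|_1\le\int(y_{\ell-1}-y_\ell)+C\eta_{\ell-1}.$$

Summation gives $\sum_{\ell\ge1}(\|w_\ell\|_1+\eta_{\ell-1})\le C$. Thus, for each $N\ge1$, some $\ell\in[N/2,N]$ satisfies $\|w_\ell\|_1+\eta_{\ell-1}\le C/N$. Lemma 3.1 with $S=\Omega_h$ and $\Psi=0$ yields $y_\ell-u^*\le CN^{-\gamma}$. Finally,

$$u^*\le y_N\le y_\ell+2\omega\sum_{j\ge\ell}\eta_j\le u^*+CN^{-\gamma},$$

and $|u^{(N+1)}-y_N|\le CN^{-2}$. $\square$

In the next theorem no accuracy is required of the inner iteration.

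**THEOREM 3.3.** *Assume (i)–(iv), and let $F(u^{(0)})\ge0$. Let $\{m_\ell\}$ be any sequence of positive integers. Let $w^{(\ell)}$ be computed by $m_\ell$ damped additive or multiplicative Schwarz iterations for the linear system in (1.3). Then the iterates decrease to $u^*$, and*

$$\|u^{(\ell)}-u^*\|_\infty\le C\delta^{-2}(t_\ell+t_\ell^\gamma),\qquad t_\ell=\frac{\|u^{(0)}-u^*\|_\infty}{\theta\ell},\qquad\ell\ge1,$$

*where $C$ and $\gamma$ are independent of $h$, $p$, $\delta$, $\theta$, and $\{m_\ell\}$.*

*Proof.* By (1.5), Lemma 2.2, and induction, $F(u^{(\ell)})\ge0$ and $w^{(\ell)}\ge0$. Hence $u^*\le u^{(\ell+1)}\le u^{(\ell)}$. Put $E_\ell=\|u^{(\ell)}-u^*\|_\omega$ and $\tau_\ell=\|w^{(\ell)}\|_1$. Then $E_\ell$ is nonincreasing and $\sum_\ell\tau_\ell\le CE_0$.

Given $x\in\Omega_h$, choose $k$ with $x\in\Omega_k^0$. Let $w_k=G_kF(u^{(\ell)})$, formed with the matrix $F'(u^{(\ell)})$, and let $y_k=u^{(\ell)}-w_k$. Lemma 2.2 gives

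$$\|w_k\|_1\le\tau_\ell/\theta,\qquad u^{(\ell+1)}\le(1-\theta)u^{(\ell)}+\theta y_k.$$

By (2.3), Lemma 3.1 applies with $S=S_k$ and $\Psi=E_\ell\psi_k$. It yields

$$(y_k-u^*)(x)\le(1-c\delta^2)E_\ell\,\omega(x)+C(\tau_\ell/\theta)^\gamma.$$

Therefore

$$c\theta\delta^2E_\ell\le E_\ell-E_{\ell+1}+C\theta(\tau_\ell/\theta)^\gamma.$$

Summing over $\ell<N$, and using the concavity of $t\mapsto t^\gamma$, we obtain

$$c\theta\delta^2NE_N\le E_0+C\theta N\big(E_0/(\theta N)\big)^\gamma.\qquad\square$$

**REMARK 3.4.** *The vector equal to $\Lambda\omega$ on $\Omega_h$ is a bounded supersolution, and so is the result of one exact Newton step. RAS need not preserve supersolutions, and Theorem 3.3 is not claimed for it. However, by (2.4), its linear residual after $m$ iterations is at most $Ch^{-2}(1-c\delta^2)^m\|w_\ell\|_\infty$. Hence (3.3) holds for Newton–RAS if $m_\ell\ge C\delta^{-2}\log\big((1+\|u^{(0)}\|_\infty)/(h\eta_\ell)\big)$ and all $\eta_\ell\le1$.*

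## 4. Green's Operators in the Periodic Case

In this section and the next, $\Omega$ is replaced by the unit torus and $1/h$ is an integer. Admissible operators now have $b_z=0$ and $a_0=1$, so that we can take $\omega=1$. We write $\Delta u=(\Delta_zu)_{z\in Z}$, and $\partial^2V=(z^T\nabla^2Vz)_{z\in Z}$ for smooth $V$. Then

$$F(u)(x)=u(x)+\mathcal F(x,\Delta u(x)),\qquad \mathcal F(x,M)=\max_\alpha\Big\{-\sum_za_z^\alpha(x)M_z-f^\alpha(x)\Big\}.$$

We add the counterpart of the smoothness assumption in [2].

- (v) $\mathcal F(x,\cdot)$ is differentiable, and $a(x,M)=-\nabla_M\mathcal F(x,M)$ is Hölder continuous on bounded sets.

This holds, for instance, when a finite maximum is regularized by an entropy term. The constants may now also depend on the Hölder constants and exponent in (v).

Let $J=\log(1/h)$, which is as large as we please since $h\le h_0$. With $V$ from Theorem 1.2, the field $a^\circ(x)=a(x,\partial^2V(x))$ is Hölder continuous. We say that $L$ is *regular at* $x$ if $|a_z(x)-a_z^\circ(x)|\le J^{-2}$ for all $z$.

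Grid functions are regarded as periodic functions on $h\mathbb Z^d$. Balls $B_r$ are open balls in $\mathbb R^d$, centered at nodes, with $h/2\le r\le2d$. We write $\langle f\rangle_{B}$ for the mean over the nodes of $B$, and

$$\mathcal Mf(x)=\sup_{h/2\le r\le d}\langle f\rangle_{B_r(x)}.$$

Let $G=L^{-1}$ on the torus. We use the discrete Aleksandrov and Krylov–Safonov estimates.

**THEOREM 4.1.** [12] *Let $L$ be admissible, or the second order part of an admissible operator. There are constants $p_0,\beta'\in(0,1)$ such that the following hold.*

*(a) If $Lv\le f$ on $S\subset B_r$ and $v\le0$ outside $S$, then $v\le Cr^2\langle|f|^d\rangle_{B_r}^{1/d}$.*

*(b) If $r\ge Ch$, $v\ge0$, and $Lv\ge0$ on $B_{2r}$, then $\langle v^{p_0}\rangle_{B_r}^{1/p_0}\le C\min_{B_r}v$.*

*(c) If $r\ge Ch$, $|v|\le1$, and $|Lv|\le f$ on $B_r$, then for nodes $x,x'\in B_{3r/4}$,*

$$|v(x)-v(x')|\le C(|x-x'|/r)^{\beta'}\big(1+r^2\langle f^d\rangle_{B_r}^{1/d}\big).$$

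**LEMMA 4.2.** *Let $L$ be admissible.*

*(a) $cr^2\le G_{B_r(x)}1(x)\le Cr^2$, and $\|Gf\|_\infty\le C\|f\|_d$.*

*(b) If $0\le f\le1$ and $r\le d$, then $G_{B_{2r}(x)}f(x)\ge cr^2\langle f\rangle_{B_r(x)}^C$.*

*(c) Let $f,g\ge0$. If each node $x$ with $g(x)>0$ is the center of a ball $B$ with $G_Bg(x)\le G_Bf(x)$, then $Gg\le Gf$.*

*Proof.* The bounds for $G_{B_r}1$ follow from comparison with $c(r^2-|\cdot-x|^2)$ and from Theorem 4.1(a). Since $L1=1$, every periodic $v$ satisfies

$$v(x)\le G_B(Lv)(x)+\big(1-G_B1(x)\big)\max v.\tag{4.1}$$

We take $B=B_1(x)$ at a maximum point of $v=\pm Gf$, and (a) follows.

For (c), suppose that $v=G(g-f)$ has a positive maximum at $x$. Then $Lv(x)>0$, so $g(x)>0$, and (4.1) gives a contradiction.

For (b), let $\mu=\langle f\rangle_{B_r}$ and $v=G_{B_{2r}}f$. If $r/h$ is bounded, we use that $v\ge ch^2f$ on $B_{2r}$ and that the values of $v$ at neighboring nodes of $B_{2r}$ are comparable. Otherwise, let $w=G_{B_r}f$. Then $w\le v$ and $w\le Cr^2$. We have $Lw>\mu/2$ on a fraction at least $\mu/2$ of $B_r$. Lemma 2.1, rescaled to the unit ball, gives $\langle w\rangle_{B_r}\ge cr^2\mu^{1+1/\sigma}$. Hence $\langle(v/r^2)^{p_0}\rangle_{B_r}\ge c\mu^{1+1/\sigma}$, and Theorem 4.1(b) applies. $\square$

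**LEMMA 4.3.** *If $L$ is regular at every node, then $\|\Delta Gf\|_\infty\le J^C\|f\|_\infty$. If moreover $f\ge0$, then $J^{-C}\|f\|_1\le\|Gf\|_1\le J^C\|f\|_1$.*

*Proof.* First let $L_0=-\sum_za_z\Delta_z$ have constant coefficients. With $\tau_z$ the shift by $hz$,

$$h^2\Delta_z=(\tau_z-I)+(\tau_z^{-1}-I)=-(\tau_z-I)(\tau_z^{-1}-I).$$

Thus $e^{-tL_0}$ is a product of commuting Poisson averages $e^{s(\tau_z^{\pm1}-I)}$, with $s=a_zt/h^2$. The Poisson distribution is unimodal, with maximum $O((1+s)^{-1/2})$. Hence $\|(\tau_z-I)e^{s(\tau_z-I)}\|_p\le C(1+s)^{-1/2}$, and $\|\Delta_ze^{-tL_0}\|_p\le C/(h^2+t)$ for $1\le p\le\infty$. Integrating against $e^{-\mu t}$, with $\mu\ge1$, we get

$$\mu\|v\|_p+J^{-1}\|\Delta v\|_p\le C\|(\mu+L_0)v\|_p.$$

Choose $\rho=J^{-C}$ so that $a^\circ$ oscillates by at most $J^{-2}$ on cubes of side $\rho$. We apply the last inequality on such cubes, using a smooth partition of unity and freezing the coefficients. This gives

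$$\mu\|v\|_p+J^{-1}\|\Delta v\|_p\le C\Big(\|(\mu+L)v\|_p+J^{-2}\|\Delta v\|_p+\rho^{-1}\max_z\|h^{-1}(\tau_z-I)v\|_p+\rho^{-2}\|v\|_p\Big).$$

The first differences are bounded by $t\|\Delta v\|_p+Ct^{-1}\|v\|_p$ for any $t>0$. With $t=\rho J^{-2}$ and $\mu=\rho^{-2}J^3$, the last three terms can be absorbed. So $\mathcal R=(\mu+L)^{-1}$ satisfies

$$\|\mathcal Rf\|_p+\|\Delta\mathcal Rf\|_p\le CJ\|f\|_p.\tag{4.2}$$

The first assertion follows from $Gf=\mathcal R(f+\mu Gf)$ and $\|G\|_\infty\le1$.

By the discrete Sobolev inequality, $\|v\|_{p'}\le C(\|v\|_p+\|\Delta v\|_p)$ if $1/p-1/p'=1/d$. Hence $\|\mathcal R^df\|_\infty\le CJ^d\|f\|_1$. The upper bound for $\|Gf\|_1$ now follows from

$$G=\sum_{k<d}\mu^k\mathcal R^{k+1}+\mu^dG\mathcal R^d.$$

For the lower bound, let $v=\mathcal Rf$, so that $0\le v\le Gf$. Let $\tilde a$ be a mollification of $a^\circ$ at scale $\rho$. Then $|a_z-\tilde a_z|\le CJ^{-2}$ and $|\Delta\tilde a|\le C\rho^{-2}$. Summation by parts and (4.2) give

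$$\int f=(\mu+1)\int v-\sum_z\int v\,\Delta_z\tilde a_z-\sum_z\int(a_z-\tilde a_z)\Delta_zv\le J^C\|v\|_1+CJ^{-1}\|f\|_1.\qquad\square$$

The bounds in the mean survive when the coefficients are arbitrary on a set controlled by $f$.

**LEMMA 4.4.** *Let $L$ be admissible and $0\le f\le1$.*

*(a) Let $A\ge1$. If $L$ is regular wherever $\mathcal Mf\le J^{-A}$, then $\|Gf\|_1\ge J^{-CA}\|f\|_1$.*

*(b) If $L$ is regular wherever $f<1$, then $\|Gf\|_1\le J^C\|f\|_1$.*

*Proof.* Let $E=\{\mathcal Mf>J^{-A}\}$ in case (a), and $E=\{f=1\}$ in case (b). Replace the coefficients of $L$ on $E$ by $a^\circ$, and call the inverse of the new operator $G^\circ$. By Lemma 4.3, $|LG^\circ g-g|\le J^{C_1}1_E$ if $0\le g\le2$. Hence

$$|G^\circ g-Gg|\le J^{C_1}G1_E.\tag{4.3}$$

(a) Each $x\in E$ is the center of a ball on which the mean of $f$ exceeds $J^{-A}$. Lemma 4.2(a) and (b) verify the hypothesis of Lemma 4.2(c), which gives $G1_E\le J^{CA}Gf$. By (4.3), $G^\circ f\le J^{CA}Gf$, and Lemma 4.3 applies.

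(b) Let $\eta=J^{-d(C_1+1)}$. If $\|f\|_1\ge c\eta$, the claim follows from $Gf\le1$. Otherwise, for $x\in E$, let $r$ be the largest radius $2^jh/2\le1$ with $\langle f\rangle_{B_r(x)}>\eta$. Then $r\le1/4$ and $\langle f\rangle_{B}\le\eta$, where $B=B_{2r}(x)$. Also, all nodes of $B$ belong to $E'=\{\mathcal Mf>c\eta\}$. By Theorem 4.1(a) and Lemma 4.2(a),

$$G_B1_E(x)\le C\eta^{1/d}r^2\le C\eta^{1/d}G_B1_{E'}(x).$$

Lemma 4.2(c) gives $G1_E\le C\eta^{1/d}G1_{E'}$. With $g=f+1_{E'}$, (4.3) now reads $Gg\le G^\circ g+CJ^{-1}Gg$, so that $Gf\le2G^\circ g$. The weak type inequality for $\mathcal M$ gives $|E'|\le C\eta^{-1}\|f\|_1$, and Lemma 4.3 completes the proof. $\square$

## 5. Newton Methods with a Hölder Continuous Jacobian

We first show that the Jacobian is regular at nodes around which the truncated residual is sparse at all scales. The proof follows Caffarelli's perturbation method [4, Chapter 8].

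**LEMMA 5.1.** *Assume (ii), (iii), and (v) in the periodic setting. There is a constant $A$ with the following property. Let $|L'u|\le\Lambda+1$ for some admissible $L'$, and let $\psi=\min(|F(u)|,1)$. If $\mathcal M\psi(x_0)\le J^{-A}$, then $|\Delta u(x_0)|\le C$ and $F'(u)$ is regular at $x_0$.*

*Proof.* Let $x_0=0$, $r_0=J^{-A/(4d)}$, and $\varepsilon=r_0^{\beta/2}$. Then $\langle\psi^d\rangle^{1/d}\le r_0^4$ on all balls about the origin of radius at most $d$.

Using (1.5) where $\psi<1$, and $L'$ where $\psi=1$, we find an admissible $L$ with $|L(u-V)|\le C(\psi+h^\beta)$. By Lemma 4.2(a), $\|u-V\|_\infty\le Cr_0^4$.

Put $\tilde F(P)(x)=V(0)+\mathcal F(x,\Delta P(x))$. On $B_{r_0}$ we have $|\tilde F(u)|\le\psi+Cr_0$ wherever $\psi<1$. The same selection of rows then gives, for any $P$, the second order part $L$ of an admissible operator such that

$$|L(u-P)|\le|\tilde F(P)|+Cr_0+C(1+|\Delta P|)\psi\quad\text{on }B_{r_0}.\tag{5.1}$$

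We claim that there are constants $\vartheta<1$ and $K$, and quadratic polynomials $Q_j$, such that with $r_j=\vartheta^jr_0$,

$$|u-Q_j|\le\varepsilon r_j^2\ \text{ on }B_{r_j},\qquad V(0)+\mathcal F(0,\partial^2Q_j)=0,\qquad|\partial^2Q_j-\partial^2V(0)|\le Cj\varepsilon,\tag{5.2}$$

up to and including the first $j$ with $r_j<Kh$. Note that $j\le CJ$, so $Cj\varepsilon\le1$ if $A$ is large.

For $j=0$, take the second order Taylor polynomial of $V$. Assume (5.2) with $r=r_j\ge Kh$, and let $v(x)=(u-Q_j)(rx)/(\varepsilon r^2)$. We have $|\tilde F(Q_j)|\le Cr_0^\beta$ on $B_{r_0}$. By (5.1) and Theorem 4.1(c), $v$ has bounded Hölder norm on the nodes of $B_{9/16}$, and we extend it to $\bar B_{1/2}$ with the same bound. Let $H$ solve the uniformly elliptic convex equation

$$\varepsilon^{-1}\big[V(0)+\mathcal F(0,\partial^2Q_j+\varepsilon\,\partial^2H)\big]=0\ \text{ in }B_{1/2},\qquad H=v\ \text{ on }\partial B_{1/2}.$$

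By the global Hölder and Evans–Krylov estimates [4, Chapters 4 and 6], $H$ has bounded norm in $C^{\beta''}(\bar B_{1/2})$ for some $0<\beta''\le\beta'$. Its $C^{2,\beta}$ norm on $B_{(1-s)/2}$ is at most $Cs^{-3}$, provided that $\beta$ was chosen small enough.

Apply (5.1) to $P=Q_j+\varepsilon r^2H(\cdot/r)$ on $B_{(1/2-s)r}$, with $s\ge2\bar z/K$. There $|\Delta P|\le Cs^{-3}$ and $|\tilde F(P)|\le Cs^{-3}(r_0^\beta+\varepsilon K^{-\beta})$. Theorem 4.1(a) gives

$$|v-H|\le Cs^{\beta''}+Cs^{-3}\big(r_0^{\beta/2}+K^{-\beta}\big)\quad\text{on }B_{1/2-s}.$$

The second order Taylor polynomial $Q$ of $H$ at the origin satisfies $|H-Q|\le C\vartheta^{2+\beta}$ on $B_\vartheta$. We choose in turn $\vartheta$, $s$, $K>\bar z/\vartheta$, and $h_0$, so that $|v-Q|\le\vartheta^2$ on $B_\vartheta$. Then $Q_{j+1}=Q_j+\varepsilon r^2Q(\cdot/r)$ satisfies (5.2), and the claim is proved.

At the last index, $\bar zh<r_j<Kh$. Hence (5.2) gives $|\Delta u(0)-\partial^2V(0)|\le CJ\varepsilon$. For large $A$, the lemma follows from (v). $\square$

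**THEOREM 5.2.** *Assume (ii), (iii), and (v) in the periodic setting, with $b_z^\alpha=0$ and $a_0^\alpha=1$. Let $u^{(0)}$ be arbitrary, and let the corrections satisfy (3.3) with $0\le\eta_\ell\le1$. There is a constant $\kappa$, independent of $h$ and $u^{(0)}$, such that for $\ell\ge1$,*

$$\|u^{(\ell+1)}-u^*\|_1\le\big(1-(\log(1/h))^{-\kappa}\big)\|u^{(\ell)}-u^*\|_1+3\eta_{\ell-1}+\eta_\ell.$$

*In particular, for $0<\varepsilon<1$, the exact Newton method attains $\|u^{(\ell)}-u^*\|_\infty\le\varepsilon$ within $C(\log(1/h))^{\kappa}\log(1/(h\varepsilon))$ steps.*

*Proof.* Let $u=u^{(\ell)}$, $\eta=\eta_{\ell-1}$, $L'=F'(u^{(\ell-1)})$, and $\psi=\min(|F(u)|,1)$. By (3.3) and (1.5),

$$|L'u|\le\Lambda+1,\qquad F(u)\ge-\eta,\qquad u-u^*\ge-\eta.$$

Lemma 5.1, applied to $u^*$, shows that $|\Delta u^*|\le C$ and that $F'(u^*)$ is regular at every node. Let $L$ have the rows of $F'(u^*)$ where $\psi<1$, and those of $L'$ where $\psi=1$. In the first case $L(u-u^*)\le F(u)\le\psi$ by convexity. In the second case $L(u-u^*)\le C$. Thus $u-u^*\le CL^{-1}\psi$, and Lemma 4.4(b) gives

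$$\|u-u^*\|_1\le J^C\|\psi\|_1+\eta.\tag{5.3}$$

Next, let $w=F'(u)^{-1}F(u)$. By Lemma 5.1, $F'(u)$ is regular wherever $\mathcal M\psi\le J^{-A}$. Since $F(u)\ge\psi-2\eta$, Lemma 4.4(a) gives

$$\int w\ge J^{-C}\|\psi\|_1-2\eta.\tag{5.4}$$

The vector $y=u-w$ satisfies $y\ge u^*$. By (5.3) and (5.4),

$$\|y-u^*\|_1=\int(u-u^*)-\int w\le(1-J^{-\kappa})\|u-u^*\|_1+3\eta.$$

Finally, $|u^{(\ell+1)}-y|\le\eta_\ell$. The last assertion follows from $\|u^{(1)}-u^*\|_1\le C$ and $\|\cdot\|_\infty\le h^{-d}\|\cdot\|_1$. $\square$

**REMARK 5.3.** *The same step count results with the fixed tolerance $\eta_\ell=\varepsilon h^dJ^{-\kappa}/8$. The bound (2.4) holds on the torus with $\omega=1$. As in Remark 3.4, Newton–RAS with a bounded initial vector therefore reaches accuracy $\varepsilon$ after a total of $O\big(\delta^{-2}J^\kappa\log^2(1/(h\varepsilon))\big)$ parallel subdomain solves.*

## 6. An Example

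We return to the Dirichlet problem, and show that the results of section 3 cannot be replaced by a uniform contraction estimate, even a local one.

**THEOREM 6.1.** *Let $\Omega$ be the unit ball in $\mathbb R^3$. There are $Z,\lambda,\Lambda$, and $c>0$ with the following property. For every small $h$ and every $\varepsilon>0$, there is a problem satisfying (i)–(iii), and a supersolution $u^{(0)}$ with $0<\|u^{(0)}-u^*\|_\infty\le\varepsilon$, for which the exact Newton iterates satisfy*

$$\|u^{(\ell)}-u^*\|_\infty\ge\tfrac12\|u^{(0)}-u^*\|_\infty\qquad\text{for all }\ \ell\le c\,\frac{\log(1/h)}{\log\log(1/h)}.$$

*Proof.* By [17], we can choose $Z,\lambda,\Lambda$ so that every symmetric matrix with eigenvalues in $[1/4,1]$ equals $\sum_za_zzz^T$, with $\lambda\le a_z\le\Lambda$. Let $L^1$ be a constant coefficient scheme for the identity matrix. Let $L^0$ correspond at $x\ne0$ to $\nu\nu^T+\frac14(I-\nu\nu^T)$, where $\nu=x/|x|$, and let $L^0=L^1$ at the origin. Put $P=-\log|x|$. For a large constant $K$ and $|x|\ge Kh$, Taylor expansion gives

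$$L^1P\ge0,\qquad L^0P\le-\tfrac14|x|^{-2},\qquad L^1|x|^{-1/2}\ge0.$$

Let $r_0=3Kh$ and $J_0=\log(1/r_0)$. Let $g=L^1P$ for $r_0\le|x|\le1/2$, and $g=0$ elsewhere. Consider

$$F(u)=\max\{L^0u,\ L^1u-g\},\qquad u^{(0)}=(L^1)^{-1}g.$$

Then $u^*=0$ and $F(u^{(0)})\ge0$. Comparison with $\min(P+1,J_0+2)$ gives $0\le u^{(\ell)}\le u^{(0)}\le J_0+2$.

Define the annuli $A_\ell=\{J_0^{3\ell}r_0\le|x|\le J_0^{-3\ell}/2\}$, and let $\ell+1\le J_0/(24\log J_0)$. We show by induction that $L^1u^{(\ell)}=g$ on $A_\ell$. This is clear for $\ell=0$.

If it holds for $\ell$, then $W=P-u^{(\ell)}$ is $L^1$-harmonic and $O(J_0)$ on $A_\ell$, whose radii we call $\rho_1<\rho_2$. Write $W=W_1+W_2$, where $W_2$ is $L^1$-harmonic in the ball $|x|\le\rho_2$ and equals $W$ outside it. Then $|W_2|\le CJ_0$, and comparison gives $|W_1|\le CJ_0(\rho_1/|x|)^{1/2}$ on $A_\ell$.

On a ball of radius $r$, the first and second difference quotients of an $L^1$-harmonic function at the center are bounded by $Cr^{-1}$ and $Cr^{-2}$ times its maximum modulus [13, Theorem 6.3.8]. Hence on $A_{\ell+1}$,

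$$|\Delta_zW|\le CJ_0^{-1/2}|x|^{-2},\qquad \operatorname{osc}W\le CJ_0^{-1/2}.$$

For small $h$, the first bound gives $L^0u^{(\ell)}<0=L^1u^{(\ell)}-g$ on $A_{\ell+1}$. The Jacobian uses $L^1$ there, which completes the induction. The second bound gives

$$\|u^{(\ell)}\|_\infty\ge\operatorname*{osc}_{A_{\ell+1}}P-1\ge J_0-6(\ell+1)\log J_0-C\ge\tfrac12(J_0+2).$$

It remains to meet (iii). Regard each of the finitely many rows of $L^0$ as a separate constant coefficient operator $L^\alpha$. Let $f^\alpha$ vanish at its own node, and be so large at the other nodes that $\alpha$ is never selected there. Multiplying $g$, all $f^\alpha$, and $u^{(0)}$ by $t>0$ multiplies all iterates by $t$. For small $t$, the right-hand sides extend to functions of Lipschitz norm at most $\Lambda$, and $\|u^{(0)}\|_\infty\le\varepsilon$. $\square$

## 7. Conclusions

For uniformly elliptic Bellman equations with Hölder coefficients on convex domains, the number of Newton steps needed for a given accuracy is bounded independently of the mesh. This remains true with a single additive or multiplicative Schwarz iteration per step, for convex subdomains with fixed overlap and a bounded initial supersolution. For periodic discounted problems without drift and with a Hölder continuous Jacobian, polylogarithmically many Newton steps suffice from any initial vector.

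The exponent $\gamma$ produced by the proof is small, and $\kappa$ is large. We have not shown that the algebraic rate is optimal: Theorem 6.1 excludes a uniform contraction, but not uniform $R$-linear convergence. It also remains open whether Theorem 5.2 extends to Dirichlet problems, and whether Theorem 3.3 holds for RAS with a bounded number of inner iterations.
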